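# Computing the most powerful family-wise error procedure: global rates and finite-sample guarantees for coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$ independent $p$-values with a common non-increasing alternative density $g$, the procedure of largest average power under strong family-wise error control is described by $K$ Lagrange multipliers. Dubey and Huo compute them by a cyclic coordinate descent, SPOT, and prove global convergence, without a rate, when $g$ is lower Lipschitz and bounded away from zero and infinity. Their linear rate and Monte Carlo theory require unverified conditions at the unknown optimum. We prove convergence for every strictly decreasing $g$ and bound the dual error after $t$ sweeps by $7K\max(1,KM)/t$, where $M$ bounds the density of the log-likelihood ratio. Every sweep yields an exactly valid procedure. Linear dependence on $M$ is unavoidable, but one auxiliary uniform variable removes it: for every $g$, power within $\varepsilon$ of the optimum then takes $O(K/\varepsilon^2)$ sweeps. Under conditions on $g$ alone, which cover one-sided normal, two-sided normal and $\mathrm{Beta}(\theta,1)$ alternatives, the multipliers are unique and convergence is linear. The Monte Carlo recursion then attains error $O_p(N^{-1/2})$ in $O(\log N)$ sweeps. A buffered version has finite-sample validity and power guarantees at polynomial total cost.

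## 1 Introduction

Confirmatory studies commonly require that the family-wise error rate (FWER), the probability of rejecting any true hypothesis, be at most $\alpha$ whichever hypotheses are true. The procedures of Holm (1979) and Hommel (1988) meet this requirement without a model for the alternative. When such a model is available, one can ask for the valid procedure of largest power.

Rosset et al. (2022) characterised that procedure for exchangeable hypotheses through a convex dual problem in $K$ multipliers. Dubey and Huo (2025) gave a coordinate method for $K=3$. Dubey and Huo (2026a) extended it to all $K$, under the name symmetric-polynomial optimal testing (SPOT). Later work treats blocks of hypotheses and quantised $p$-values (Dubey and Huo, 2026b,c), and Karmakar et al. (2025) construct tractable closed tests guided by the same power objectives.

To our knowledge, the strongest guarantees for SPOT remain those of Dubey and Huo (2026a). Their main convergence result, Theorem 3, says that the exact recursion drives the dual objective to its minimum if
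$$
0<c_4\le g\le c_5,\qquad |g(u)-g(u')|\ge c_3|u-u'|,\quad c_3>0. \tag{1}
$$
It does not bound the number of sweeps, and (1) excludes the untruncated normal and $\mathrm{Beta}(\theta,1)$ alternatives. Their linear rate (Proposition 1) also assumes strict complementarity, differentiability of the error rates and a nonsingular active Jacobian at the optimum. Their Monte Carlo result (Theorem 4) further assumes a single-crossing property and that the recursion has reached a small residual. These extra conditions are not verified for any $g$, and the authors raise the problem of finding primitive conditions for the rate.

General theory does not directly fill these gaps. The usual $O(1/t)$ bounds for cyclic descent (Beck and Tetruashvili, 2013; Hong et al., 2017) involve a Lipschitz constant of the gradient, which Dubey and Huo do not establish. Aradillas Fernández et al. (2025) obtain finite-time guarantees for a different algorithm, stochastic mirror descent, applied to a single test of a composite null.

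We prove four results.

1. SPOT converges for every strictly decreasing $g$, with an explicit bound that is polynomial in $K$ and free of $\alpha$. Each sweep supplies an exactly valid policy (Theorem 1).
2. The dependence of the bound on $g$ is necessary, and SPOT can stall when $g$ is a step function (Proposition 1). A scalar randomisation gives a bound uniform over all $g$ (Corollary 1).
3. Under conditions on $g$ alone, the dual optimum is unique and convergence is linear (Theorem 2).
4. The Monte Carlo recursion satisfies finite-sample bounds with no hypothesis on its residual (Theorem 3).

The main idea is to measure each coordinate step by the change it causes in power. The duality gap after a sweep is at most the total variation of the power along that sweep. In turn, a change in power forces a decrease of the dual objective, provided only that power is stable when all multipliers are multiplied by a common factor. This stability follows from homogeneity in the reciprocal likelihood ratios. Multiplicative substitutes for Lipschitz smoothness are familiar from packing linear programs (Allen-Zhu and Orecchia, 2019), and our Lemma 3 resembles the margin inequalities of classification (Tsybakov, 2004).

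## 2 Problem formulation

### 2.1 Setup and notation

Fix $K\ge2$, $0<\alpha<1$ and a non-increasing probability density $g$ on $(0,1)$. The $p$-values $u_1,\dots,u_K$ are independent. Each is uniform if its null hypothesis is true and has density $g$ otherwise.

A *policy* $D$ selects a rejection set $R$, possibly at random. It is *valid* if its FWER is at most $\alpha$ in all $2^K$ configurations. Unless stated otherwise, $\mathrm{pr}$ and $\mathbb E$ refer to the configuration in which all hypotheses are alternatives. The average power is $\Pi_K(D)=\mathbb E|R|/K$, and $\Pi^*$ is its supremum over valid policies. We write $\|\cdot\|$ for the Euclidean norm.

### 2.2 Reciprocal likelihood ratios

Let $X=1/g(U)$, where $U$ has density $g$, so that $\mathbb EX\le1$. Define
$$
Q(s)=\sup_y\mathrm{pr}(y\le\log X\le y+s),\qquad M=\sup_{s>0}Q(s)/s .
$$
Thus $M$ is the essential supremum of the density of $\log g(U)$, and is infinite if no bounded density exists.

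Let $x_1\le\dots\le x_K$ be the ordered values of $1/g(u_j)$, and let $e_m$ be the $m$th elementary symmetric polynomial. For $\gamma\in\{0,\dots,K-1\}$ alternatives and $m=K-\gamma$ nulls, put
$$
b_{\gamma,k}=\binom Km^{-1}x_k\,e_{m-1}(x_{k+1},\dots,x_K),
$$
$$
B_{\gamma,l}=\sum_{k\le l}b_{\gamma,k}=\binom Km^{-1}\{e_m(x_1,\dots,x_K)-e_m(x_{l+1},\dots,x_K)\}.
$$
The $b_{\gamma,k}$ are the coefficients of Dubey and Huo (2026a, Lemma 1) divided by $K!\prod_jg(u_j)$. We write $b_k$ and $B_l$ for the vectors indexed by $\gamma$.

### 2.3 Lagrangian dual

Fix $\sigma\in[0,1]$ and let $w=e^{-\sigma\xi}$, where $\xi$ is uniform on $[0,1]$ and independent of the data. **The original problem and algorithm correspond to $\sigma=0$.** Positive $\sigma$ gives a one-dimensional, multiplicative form of randomised smoothing (Duchi et al., 2012).

Policies may use $\xi$. Put $p(D)=\mathbb E(w|R|)/K$, and let $p^*$ be its supremum over valid policies. Then
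$$
p(D)\le\Pi_K(D),\qquad \Pi^*-\sigma/2\le p^*\le\Pi^*, \tag{2}
$$
where the lower bound comes from policies that ignore $\xi$ and from $\mathbb Ew\ge1-\sigma/2$.

For $\mu\in[0,\infty)^K$, let $l^*(\mu)$ be the largest maximiser of
$$
S_l(\mu)=wl/K-\mu\cdot B_l,\qquad 0\le l\le K.
$$
The policy $D^\mu$ rejects the $l^*(\mu)$ smallest $p$-values. By convention it rejects nothing if some $g(u_j)=0$. Set $p(\mu)=p(D^\mu)$ and $F_\gamma(\mu)=\mathbb EB_{\gamma,l^*(\mu)}$. The dual objective is
$$
h(\mu)=\alpha\|\mu\|_1+\mathbb E\max_lS_l(\mu)=p(\mu)+\sum_\gamma\mu_\gamma\{\alpha-F_\gamma(\mu)\}. \tag{3}
$$

**Assumption 1.** Either $g$ is strictly decreasing or $\sigma>0$.

The following facts are essentially due to Rosset et al. (2022) and Dubey and Huo (2026a). We need them without (1).

**Lemma 1.**

(a) *The FWER of $D^\mu$ equals $F_\gamma(\mu)$ in every configuration with $\gamma$ alternatives. Moreover $h(\mu)\ge p^*$, $h(\mu)\ge\alpha\|\mu\|_1$ and $\mu\cdot F(\mu)\le1$.*

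(b) *The count $l^*$ cannot increase when the penalties $\mu\cdot b_k$ increase. In particular, it is non-increasing in each multiplier and each reciprocal likelihood ratio.*

(c) *Under Assumption 1, $F$ is continuous, $h$ is convex with gradient $\alpha\mathbf 1-F$, and*
$$
\Delta(\mu,\mu'):=h(\mu)-h(\mu')-\{\alpha\mathbf 1-F(\mu')\}\cdot(\mu-\mu')
=\mathbb E\{S_{l^*(\mu)}(\mu)-S_{l^*(\mu')}(\mu)\}\ge0. \tag{4}
$$

The proof is in Section S1.

## 3 Main results

### 3.1 Rescaling the multipliers

Define
$$
\omega(s)=\sup_{\mu\ge0}\{p(\mu)-p(e^s\mu)\},\qquad
\Lambda=\begin{cases}\max(1,KM),&\sigma=0,\\ 1/\sigma,&\sigma>0.\end{cases}
$$

**Lemma 2.** *For $s>0$, we have $\omega(s)\le KQ(s)$ if $\sigma=0$, and $\omega(s)\le s/\sigma$ if $\sigma>0$. Hence $\omega(s)\le\Lambda s$. Under Assumption 1, $\omega(s)\to0$ as $s\downarrow0$.*

**Lemma 3.** *Under Assumption 1, for all $\mu,\mu'\ge0$ and $s>0$,*
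$$
\Delta(\mu,\mu')\ge(1-e^{-s})\{|p(\mu)-p(\mu')|-\omega(s)\}.
$$
*If $\Lambda<\infty$, then $\Delta(\mu,\mu')\ge|p(\mu)-p(\mu')|^2/(6\Lambda)$.*

Both proofs are in Section S2.

### 3.2 SPOT and its global rate

With all coordinates but $\gamma$ held fixed, write
$$
\tau(c)=\inf\{y\ge0:F_\gamma(y;\mu_{-\gamma})\le c\}.
$$

**Algorithm 1 (SPOT, with a policy attached to each sweep).** Start from $\mu^{(0)}=0$. Sweep $t=1,2,\dots$ has four steps.

1. Set $z^{-1}=\mu^{(t-1)}$.
2. For $\gamma=0,\dots,K-1$, obtain $z^\gamma$ from $z^{\gamma-1}$ by updating coordinate $\gamma$. The *exact* update sets it to $\tau(\alpha)$.
3. Set $\mu^{(t)}=z^{K-1}$.
4. Let $\bar D^{(t)}$ reject the hypotheses rejected by all of $D^{z^0},\dots,D^{z^{K-1}}$, using the same $\xi$ in each.

For $\sigma=0$, steps 1–3 are the population recursion of Dubey and Huo. Step 4 does not affect the iterates.

To cover simulation error, call an update *$\eta$-accurate* if
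$$
F_\gamma(z^\gamma)\le\alpha+\eta,\qquad\text{and}\qquad F_\gamma(z^\gamma)\ge\alpha-\eta\ \text{ unless }\mu^{(t)}_\gamma=0 .
$$
Say that it *does not overshoot* if $(\mu_\gamma^{(t-1)}-\mu_\gamma^{(t)})\{\alpha-F_\gamma(z^\gamma)\}\ge0$. Lemma 1 gives $\tau(\alpha)\le1/\alpha$. It also shows that, under Assumption 1, exact updates are $0$-accurate and do not overshoot.

The variation of power in sweep $t$ is
$$
V_t=\sum_{\gamma=0}^{K-1}|p(z^\gamma)-p(z^{\gamma-1})|.
$$

**Lemma 4.** *Under Assumption 1, if the updates of sweep $t$ are $\eta$-accurate, then $\bar D^{(t)}$ has FWER at most $\alpha+\eta$ in every configuration, and*
$$
h(\mu^{(t)})-p(\bar D^{(t)})\le V_t+\eta\|\mu^{(t)}\|_1 .
$$

**Theorem 1 (Global rate).** *Under Assumption 1, Algorithm 1 with exact updates has the following properties.*

(a) *Every policy $\bar D^{(t)}$ is valid.*

(b) *For all $t\ge1$ and $s>0$,*
$$
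0\le h(\mu^{(t)})-p^*\le K\omega(s)+(2-e^{-s})^{-t}.
$$
*Moreover $h(\mu^{(t)})\downarrow p^*=\min h$, every limit point of the iterates minimises $h$, and $p(\bar D^{(t)})\to p^*$.*

(c) *For all $t,T\ge1$,*
$$
h(\mu^{(t)})-p^*\le\frac{7K\Lambda}{t},\qquad
\frac1T\sum_{t=T+1}^{2T}p(\bar D^{(t)})\ge p^*-\frac{7K\Lambda}{T}.
$$

Lemma 4 and Theorem 1 are proved in Section S3. Since (1) makes $g$ strictly decreasing, part (b) contains Theorem 3 of Dubey and Huo (2026a). For their recursion, part (c) reads
$$
h(\mu^{(t)})-\Pi^*\le 7K\max(1,KM)/t .
$$
Combining (a) and (c) with (2) removes the dependence on $g$.

**Corollary 1.** *Let $g$ be any non-increasing density, $0<\varepsilon\le1$, $\sigma=\varepsilon$ and $T\ge14K/\varepsilon^2$. Draw $t$ uniformly from $\{T+1,\dots,2T\}$ and apply $\bar D^{(t)}$. This policy is valid and has power at least $\Pi^*-\varepsilon$.*

Without the randomisation, no bound on the dual error that tends to zero can be uniform in $g$.

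**Proposition 1 (Lower bound).** *Let $K=2$, $\alpha=0.05$ and $\sigma=0$. For each $0\le\delta\le0.01$ there is a non-increasing density $g_\delta$ for which exact SPOT satisfies*
$$
h(\mu^{(t)})-\Pi^*\ge\tfrac1{16}-33\delta t\qquad(t\ge1).
$$
*For $\delta>0$, the density satisfies (1) and $1/(2\delta)\le M\le1/\delta$. The density $g_0$ is a step function.*

The proof is in Section S4. In this family, error $1/32$ requires at least $M/1056$ sweeps, so the linear dependence on $M$ in Theorem 1(c) is of the right order. For $g_0$, SPOT never approaches the optimum.

### 3.3 Linear convergence

In this subsection $\sigma=0$.

**Assumption 2.** The density $g$ is strictly decreasing and locally Lipschitz on $(0,1)$, and one of the following holds.

(i) $M<\infty$ and $\mathbb EX^4<\infty$.

(ii) $\bar x=1/g(1-)$ is finite and, for every $a\in(0,\bar x)$, the variable $X$ has a density at most $C_a(\bar x-x)^{-1/2}$ on $[a,\bar x)$.

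Case (ii) accommodates two-sided tests. The next two lemmas replace the non-degeneracy hypotheses of the earlier analysis.

**Lemma 5.** *Under Assumption 2, $h$ has a unique minimiser $\mu^*$. There are $c>0$ and a neighbourhood $\mathcal U$ of $\mu^*$ in $[0,\infty)^K$ such that $\Delta(\mu,\mu')\ge c\|\mu-\mu'\|^2$ for all $\mu,\mu'\in\mathcal U$.*

**Lemma 6.** *Under Assumption 2, each $F_\gamma$ is Lipschitz in every coordinate $\mu_n$ with $n\ne\gamma$, uniformly on bounded sets of multipliers.*

**Theorem 2 (Linear rate).** *Under Assumption 2 there are $C<\infty$ and $\rho\in(0,1)$, depending only on $(K,\alpha,g)$, with the following property. If all updates are $\eta$-accurate, where $0\le\eta\le\alpha/2$, then for every $t\ge1$,*
$$
\|\mu^{(t)}-\mu^*\|+\max_\gamma\bigl|\min\{\mu^{(t)}_\gamma,\alpha-F_\gamma(\mu^{(t)})\}\bigr|+\bigl|\Pi_K(D^{\mu^{(t)}})-\Pi^*\bigr|\le C(\rho^t+\eta). \tag{5}
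$$
*In particular, exact SPOT converges linearly.*

The proofs are in Sections S5–S7.

### 3.4 Monte Carlo error

For each $\gamma$, simulate $N$ independent copies of $(u_1,\dots,u_K,\xi)$ with $\gamma$ alternatives, and keep this batch for the whole run. Let $\hat F_\gamma(\mu)$ be the fraction of the batch on which $D^\mu$ makes a false rejection. Define $\hat\tau(c)$ as $\tau(c)$, with $\hat F_\gamma$ in place of $F_\gamma$. We consider two updates.

- *Monte Carlo SPOT* sets the coordinate to $\hat\tau(\alpha)$. This is the empirical recursion of Dubey and Huo, with bisection run to completion and without early stopping.
- *Buffered SPOT*, with buffer $\eta$, moves the coordinate to the nearest point of $[\hat\tau(\alpha-\eta),\hat\tau(\alpha-3\eta)]$.

**Theorem 3 (Finite-sample guarantees).** *There is a universal constant $C_0$ with the following property. For $0<\kappa<1$, put*
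$$
\eta_N=C_0\left\{\frac{K\log K+\log(1/\kappa)}N\right\}^{1/2}.
$$
*Each statement below holds with probability at least $1-\kappa$ over the batches.*

(a) *Suppose that $\sigma=0$, Assumption 2 holds and $\eta_N\le\alpha/2$. Then Monte Carlo SPOT satisfies (5) with $\eta=\eta_N$, simultaneously for all $t$.*

(b) *Let $0<\varepsilon\le1$, $\sigma\le\varepsilon$ and $\Lambda<\infty$. Run buffered SPOT with $\eta=\alpha\varepsilon/20\ge\eta_N$. Then every $\bar D^{(t)}$ is valid at level $\alpha$. If $T\ge42K\Lambda/\varepsilon$, the policy that applies $\bar D^{(t)}$ with $t$ uniform on $\{T+1,\dots,2T\}$ has power at least $\Pi^*-\varepsilon$.*

The proof is in Section S8. By (a), for fixed $(K,\alpha,g)$, both the multiplier error and the complementarity residual are $O_p(N^{-1/2})$ after $O(\log N)$ sweeps. The same holds for the empirical residual, by (16) below. Thus the residual bound assumed in Theorem 4 of Dubey and Huo (2026a) becomes a conclusion. Running (b) at level $\alpha-\kappa>0$ gives FWER at most $\alpha$ unconditionally.

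*Computational complexity.* Each $\hat\tau(c)$ can be found exactly as an order statistic, and a sweep costs $O(K^3N)$ arithmetic operations (Section S8). Taking $\sigma=\varepsilon$ in (b), the total cost is
$$
O\bigl[K^4\{K\log K+\log(1/\kappa)\}\,\alpha^{-2}\varepsilon^{-4}\bigr]
$$
for every non-increasing $g$, counting a draw from $g$ or an evaluation of $g$ as one operation.

## 4 Applications

We check the conditions for the three monotone families studied by Dubey and Huo (2026a), and for the untruncated normal. In each case $g$ is smooth and strictly decreasing on $(0,1)$.

*One-sided normal.* Here $\log g(U)=\theta Z+\text{constant}$, where $\theta\ne0$ and $Z\sim N(\theta,1)$. Hence $M=(2\pi\theta^2)^{-1/2}$ and $X$ has all moments. Truncating $Z$ multiplies this bound on $M$ by the reciprocal of the retained probability. Assumption 2(i) holds in both cases.

*Beta.* If $g(u)=\theta u^{\theta-1}$ with $0<\theta<1$, then $-\log U$ is exponential with rate $\theta$. Hence $M=\theta/(1-\theta)$ and $X\le1/\theta$, so Assumption 2(i) holds.

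*Two-sided normal.* Here $X=\bar x/\cosh(\theta Z)$, where $\theta\neq0$, $\bar x=e^{\theta^2/2}$ and $Z\ge0$ has a bounded density. On $\{x\ge a\}$ we have $|dx/dz|\ge a^2\theta^2z/\bar x$, while $\bar x-x\le\bar x\theta^2z^2/2$. The change-of-variables formula gives Assumption 2(ii). Although $M=\infty$, Theorems 1(a,b), 2 and 3(a) apply with $\sigma=0$. This is the model used in all three data analyses of Dubey and Huo.

More generally, (1) implies $M\le c_5^2/c_3$. Indeed, the $u$ for which $\log g(u)$ lies in an interval of length $s$ form a set of diameter at most $c_5s/c_3$. The bound of Theorem 1(c) is therefore finite for every density covered by the earlier convergence theorem.

## 5 Discussion

### 5.1 Summary of contributions

SPOT was known to have polynomial cost per sweep. Theorem 1 bounds the number of sweeps and attaches a valid procedure to each of them. Theorems 2 and 3(a) derive linear convergence and root-$N$ accuracy from properties of $g$. Theorem 3(b) gives a randomised approximation scheme whose cost is polynomial in $K$, $1/\alpha$ and $1/\varepsilon$, uniformly in $g$.

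### 5.2 Limitations

All guarantees assume independence and a correctly specified $g$. The constants in Theorem 2 are not explicit and may deteriorate quickly with $K$. Assumption 2 also excludes jumps of $g$, which (1) permits. We do not know whether the powers of $K$ and $t$ in Theorem 1(c) are optimal, and we do not claim that the operation count in Section 3.4 is the best among all algorithms.

### 5.3 Extensions

The proofs of Lemmas 3 and 4 use little beyond nested actions and non-negative increments of power and error. This suggests studying other power criteria and dependent exchangeable models by the same method. The proofs of Lemmas 5 and 6 rely on the product form.

---

# Supplementary material: proofs

Throughout, $m=K-\gamma$ and $r_t=h(\mu^{(t)})-p^*$.

## S1 Proof of Lemma 1

(a) Consider a policy with rejection set $R$, and a configuration whose set $\mathcal N$ of true nulls has size $m$. By a change of measure, the probability in that configuration of a false rejection together with the event $\{g(u_j)>0\text{ for all }j\}$ is
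$$
\mathbb E\Bigl[I(R\cap\mathcal N\ne\emptyset)\prod_{j\in\mathcal N}g(u_j)^{-1}\Bigr].
$$
Its average over all such $\mathcal N$ is
$$
\binom Km^{-1}\mathbb E\bigl[e_m(x_1,\dots,x_K)-e_m\{g(u_j)^{-1}:j\notin R\}\bigr]\ge\mathbb EB_{\gamma,|R|}.
$$
The inequality holds because $e_m$ is non-decreasing in each argument. It is an equality when $R$ consists of the smallest $p$-values. Since $D^\mu$ is permutation equivariant, its FWER equals $F_\gamma(\mu)$ for each $\mathcal N$.

For any valid $D$, the display gives $\mathbb EB_{\gamma,|R|}\le\alpha$. Hence $p(D)\le\alpha\|\mu\|_1+\mathbb ES_{|R|}(\mu)\le h(\mu)$. The remaining two bounds follow from $S_{l^*}\ge S_0=0$.

(b) Suppose that raising the penalties moved the largest maximiser from $l$ to $l'>l$. Then $\sum_{l<k\le l'}(w/K-\mu\cdot b_k)$ would be non-negative after the change, and hence before it. This contradicts the choice of $l$. Each penalty is non-decreasing in $\mu$ and in the order statistics $x_j$, and each order statistic is non-decreasing in the unordered values.

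(c) Identity (4) follows from $\mathbb ES_{l^*(\mu')}(\mu)=p(\mu')-\mu\cdot F(\mu')$ and (3).

Fix $\mu$ and $l\ne l'$. We show that $S_l\ne S_{l'}$ almost surely. If $\sigma>0$, the difference is a non-constant affine function of the atomless variable $w$. If $\sigma=0$, then on each ordering of the data it is a polynomial with non-zero constant term in the independent atomless variables $1/g(u_j)$. Such a polynomial is almost surely non-zero, by Fubini's theorem and induction on the number of variables.

Thus $\mu_n\to\mu$ implies $l^*(\mu_n)\to l^*(\mu)$ almost surely. As $B_{\gamma,l}\le B_{\gamma,K}$ and $\mathbb EB_{\gamma,K}\le1$, dominated convergence makes $F$ continuous. By (4), $\alpha\mathbf 1-F$ is a continuous subgradient of the convex function $h$, and hence its gradient. ∎

## S2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\sigma=0$ and fix $\mu$. Put $Y_j=-\log g(u_j)$ and write $l^*(\mu)/K=\varphi(Y)$. By Lemma 1(b), $\varphi:\mathbb R^K\to[0,1]$ is non-increasing in each coordinate.

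Each $b_{\gamma,k}$ is homogeneous of degree $m\ge1$, so $e^s\mu\cdot b_k(x)\le\mu\cdot b_k(e^sx)$. Lemma 1(b) then gives
$$
p(\mu)-p(e^s\mu)\le\mathbb E\{\varphi(Y)-\varphi(Y+s\mathbf 1)\}.
$$
Shift the coordinates one at a time, conditioning on the others. For a non-increasing $f:\mathbb R\to[0,1]$,
$$
\mathbb E\{f(Y_j)-f(Y_j+s)\}=\int_0^1\mathrm{pr}\{f(Y_j)>v\ge f(Y_j+s)\}\,dv\le Q(s),
$$
because each event confines $Y_j$ to an interval of length $s$. Hence $\omega(s)\le KQ(s)$. If $g$ is strictly decreasing, the distribution function of $Y_j$ is continuous, hence uniformly continuous, and $Q(s)\to0$.

Now let $\sigma>0$. The maximiser with weight $w$ and multiplier $\mu$ equals the maximiser with weight $1$ and multiplier $e^{\sigma\xi}\mu$. Let $q(y)\in[0,1]$ be the power of the policy with weight $1$ and multiplier $e^y\mu$. Since $w\le1$ and $l^*(\mu)\ge l^*(e^s\mu)$,
$$
p(\mu)-p(e^s\mu)\le\frac1\sigma\int_0^\sigma\{q(y)-q(y+s)\}\,dy
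=\frac1\sigma\Bigl(\int_0^sq-\int_\sigma^{\sigma+s}q\Bigr)\le\frac s\sigma .\qquad∎
$$

*Proof of Lemma 3.* For real $v$, put $k=l^*(e^v\mu)$ and $l=l^*(\mu')$. Optimality of $k$ gives $\mu\cdot(B_k-B_l)\le e^{-v}w(k-l)/K$. Therefore
$$
S_{l^*(\mu)}(\mu)-S_l(\mu)\ge S_k(\mu)-S_l(\mu)\ge(1-e^{-v})w(k-l)/K .
$$
Taking expectations,
$$
\Delta(\mu,\mu')\ge(1-e^{-v})\{p(e^v\mu)-p(\mu')\}.
$$
Let $d=|p(\mu)-p(\mu')|$. If $p(\mu)\ge p(\mu')$, the choice $v=s$ gives $\Delta\ge(1-e^{-s})\{d-\omega(s)\}$. Otherwise $v=-s$ gives $\Delta\ge(e^s-1)\{d-\omega(s)\}$. This implies the same bound, since $e^s-1\ge1-e^{-s}$ and $\Delta\ge0$.

If $\Lambda<\infty$ and $d>0$, take $s=d/(2\Lambda)\le1/2$. Then $\omega(s)\le d/2$ and $1-e^{-s}\ge3s/4$, so $\Delta\ge3d^2/(16\Lambda)\ge d^2/(6\Lambda)$. ∎

## S3 Proofs of Lemma 4 and Theorem 1

Every $\eta$-accurate update satisfies
$$
(y-\mu_\gamma^{(t)})\{\alpha-F_\gamma(z^\gamma)\}\ge-\eta|y-\mu_\gamma^{(t)}|\qquad\text{for all }y\ge0. \tag{6}
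$$
Indeed, either $|\alpha-F_\gamma(z^\gamma)|\le\eta$, or $\mu_\gamma^{(t)}=0$ and $\alpha-F_\gamma(z^\gamma)\ge-\eta$.

*Proof of Lemma 4.* The rejection set of $\bar D^{(t)}$ lies within that of $D^{z^\gamma}$. Its FWER with $\gamma$ alternatives is therefore at most $F_\gamma(z^\gamma)\le\alpha+\eta$.

Write $l_i=l^*(z^i)$. Split $V_t=V^++V^-$ into the total increase and the total decrease of $p(z^i)$ along the sweep. Consecutive points $z^{i-1},z^i$ differ in one coordinate. By Lemma 1(b), $l_i-l_{i-1}$ is therefore either non-negative for all data or non-positive for all data. Since
$$
l_{K-1}-\min_{i\ge0}l_i\le\sum_i(l_i-l_{i-1})_+ ,
$$
multiplying by $w/K$ and taking expectations gives
$$
p(\mu^{(t)})-p(\bar D^{(t)})\le V^+. \tag{7}
$$

Next, (3), inequality (6) with $y=0$, and telescoping give
$$
\begin{aligned}
h(\mu^{(t)})-p(\mu^{(t)})&\le\eta\|\mu^{(t)}\|_1+\sum_\gamma\mu_\gamma^{(t)}\{F_\gamma(z^\gamma)-F_\gamma(z^{K-1})\}\\
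&=\eta\|\mu^{(t)}\|_1+\sum_{i=1}^{K-1}\sum_{\gamma<i}\mu_\gamma^{(t)}\{F_\gamma(z^{i-1})-F_\gamma(z^i)\}.
\end{aligned}
$$
If update $i$ does not raise its coordinate, the inner sum is non-positive. If it raises the coordinate, all components of $F(z^{i-1})-F(z^i)$ are non-negative. Since $\mu_\gamma^{(t)}=z^{i-1}_\gamma$ for $\gamma<i$, the inner sum is then at most
$$
z^{i-1}\cdot\{F(z^{i-1})-F(z^i)\}=p(z^{i-1})-p(z^i)-\Delta(z^{i-1},z^i)\le p(z^{i-1})-p(z^i).
$$
The double sum is thus at most $V^-$. Adding (7) completes the proof. ∎

The next lemma serves all three theorems.

**Lemma S1.** *Suppose that Assumption 1 holds and all updates are $\eta$-accurate, with $\eta\le\alpha/2$.*

(a) *All points visited lie in $[0,2/\alpha]^K$. For $s>0$ and $\lambda=1-e^{-s}$,*
$$
r_t\le K\omega(s)+(1+\lambda)^{-t}+5K\eta/(\alpha\lambda).
$$

(b) *If no update overshoots and $\Lambda<\infty$, then*
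$$
r_t\le\frac{7K\Lambda}t+\frac{2\eta}\alpha,\qquad
\frac1T\sum_{t=T+1}^{2T}p(\bar D^{(t)})\ge p^*-\frac{7K\Lambda}T-\frac{2\eta}\alpha .
$$

*Proof.* Summing (4) over a sweep gives
$$
r_{t-1}-r_t=\sum_\gamma\Delta(z^{\gamma-1},z^\gamma)+\sum_\gamma(\mu_\gamma^{(t-1)}-\mu_\gamma^{(t)})\{\alpha-F_\gamma(z^\gamma)\}. \tag{8}
$$
Applying $\bar D^{(t)}$ with probability $\alpha/(\alpha+\eta)$, and otherwise rejecting nothing, is valid. Hence $p(\bar D^{(t)})\le p^*+\eta/\alpha$, and Lemma 4 yields
$$
0\le r_t\le V_t+\eta\|\mu^{(t)}\|_1+\eta/\alpha. \tag{9}
$$
Also $r_0\le h(0)\le1$.

(a) A positive updated coordinate satisfies $\mu_\gamma^{(t)}\alpha/2\le\mu_\gamma^{(t)}F_\gamma(z^\gamma)\le1$. This proves the first claim, and (9) gives $r_t\le V_t+3K\eta/\alpha$. By (6), (8) and Lemma 3,
$$
r_{t-1}-r_t\ge\lambda\{V_t-K\omega(s)\}-2K\eta/\alpha. \tag{10}
$$
With $\bar r=K\omega(s)+5K\eta/(\alpha\lambda)$, these two bounds give $(1+\lambda)(r_t-\bar r)\le r_{t-1}-\bar r$. Iteration proves (a).

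(b) Put $A=6K\Lambda$. By (8), Lemma 3 and the Cauchy–Schwarz inequality,
$$
r_{t-1}-r_t\ge V_t^2/A. \tag{11}
$$
In particular $\alpha\|\mu^{(t)}\|_1\le h(\mu^{(t)})\le1$. By (9), the non-increasing sequence $q_t=r_t-2\eta/\alpha$ satisfies $q_t\le\min(1,V_t)$. While $q_t>0$, we have $q_{t-1}\ge q_t+q_t^2/A$, and so
$$
\frac1{q_t}-\frac1{q_{t-1}}\ge\frac1{A+q_t}\ge\frac1{7K\Lambda}.
$$
This proves the first bound.

Summing (11) over $T<t\le2T$ gives
$$
\frac1T\sum_{t=T+1}^{2T}V_t\le\Bigl(\frac{Ar_T}T\Bigr)^{1/2}\le\frac12\Bigl(\frac AT+r_T\Bigr)\le\frac{7K\Lambda}T+\frac\eta\alpha .
$$
Lemma 4 gives $p^*-p(\bar D^{(t)})\le V_t+\eta/\alpha$, which proves the second bound. ∎

*Proof of Theorem 1.* Take $\eta=0$. Part (a) is in Lemma 4, and the displayed bounds in (b) and (c) are in Lemma S1. Part (c) is vacuous if $\Lambda=\infty$.

By (8), $r_t$ is non-increasing. Letting $t\to\infty$ and then $s\downarrow0$ gives $r_t\to0$. Since $h$ is continuous and $h\ge p^*$, every limit point of the bounded sequence of iterates is a minimiser. Finally, (10) gives $\limsup_tV_t\le K\omega(s)$ for every $s$. Thus $V_t\to0$, and Lemma 4 gives $p(\bar D^{(t)})\to p^*$. ∎

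## S4 Proof of Proposition 1

Let $g_0=4$ on $(0,0.1]$ and $g_0=2/3$ on $(0.1,1)$. Let $\phi$ decrease linearly from $1/2$ to $-1/2$ on each of these intervals, and put $g_\delta=g_0(1+\delta\phi)$. The two intervals have $g_\delta$-masses $0.4$ and $0.6$, and $e^{-\delta}\le g_\delta/g_0\le e^\delta$.

For $\delta>0$, condition (1) holds. The density of $\log g_\delta(U)$ is $g_\delta^2/|g_\delta'|$, which equals $0.4(1+\delta\phi)^2/\delta$ and $0.6(1+\delta\phi)^2/\delta$ on two disjoint ranges. This gives the bounds on $M$.

*Step 1: the multiplier $\mu_1$ grows slowly.* For $K=2$,
$$
B_{0,1}=B_{0,2}=x_1x_2,\qquad B_{1,1}=x_1/2,\qquad B_{1,2}=(x_1+x_2)/2 .
$$
Let $(z,y)=(\mu_0^{(t)},\mu_1^{(t-1)})$. For $z'>z$ we have $F_0(z',y)\le0.05$. Under the global null, the smaller $p$-value is at most $0.1$ with probability $0.19$, so some such data point produces no rejection.

That point satisfies $x\le x^\circ:=e^\delta(1/4,3/2)$. By Lemma 1(b), $l^*(z',y)=0$ at $x^\circ$ as well. Letting $z'\downarrow z$ gives $(z,y)\cdot B_l(x^\circ)\ge l/2$ for $l=1,2$.

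A data point whose larger $p$-value exceeds $0.1$ has $x\ge e^{-2\delta}x^\circ$. If $y'>y+33\delta$, it follows that
$$
(z,y')\cdot B_l(x)\ge e^{-4\delta}l/2+(y'-y)e^{-\delta}/8>l/2\qquad(l=1,2).
$$
At $(z,y')$, a rejection therefore requires both $p$-values to be at most $0.1$. Hence $F_1(z,y')\le0.1\times0.4<\alpha$. Thus $\mu_1^{(t)}\le y+33\delta$, and by induction $\mu_1^{(t)}\le33\delta t$.

*Step 2: small $\mu_1$ is suboptimal.* Let $f(u_1,u_2)$ equal $1$, $2/9$ or $0$ according as two, one or none of the $p$-values are at most $0.1$. Then $\int f=\alpha$, so for every $z\ge0$,
$$
h(z,0)=\alpha z+\int\{g_\delta(u_1)g_\delta(u_2)-z\}_+\,du\ge\int f\,g_\delta(u_1)g_\delta(u_2)\,du=0.16+\tfrac29(0.48)=\tfrac4{15}.
$$
Since $\mathbb EB_{1,2}=1$, we have $h(z,y)\ge h(z,0)-y$.

For a valid policy, switching one hypothesis from null to alternative multiplies its rejection probability by at most $\sup g_\delta$. Hence $\Pi^*\le\alpha\sup g_\delta\le0.201$. The result follows because $4/15-0.201>1/16$. ∎

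## S5 Proof of Lemma 5

A minimiser $\mu^*$ exists because $h$ is continuous and $h(\mu)\ge\alpha\|\mu\|_1$. The range $I$ of $1/g$ on $(0,1)$ is an open interval. On compact subsets of $(0,1)$, $g$ is bounded below and $1/g$ is Lipschitz. The law of $X$ therefore dominates a positive multiple of Lebesgue measure on each compact subset of $I$. The same holds for the ordered vector $x$ on compact subsets of the open convex set
$$
\Omega=\{x\in I^K:x_1<\dots<x_K\},
$$
which has probability one.

*Step 1: a smooth piece of decision boundary.* The existence of a boundary between rejecting something and rejecting nothing is also used by Dubey and Huo (2026c, Lemma 1), to bound quantisation loss.

The optimality conditions give $F_0(\mu^*)\le\alpha<1$. Since $g>0$, it follows that $\mathrm{pr}\{l^*(\mu^*)=0\}>0$. In particular $\mu^*\ne0$, because $l^*(0)=K$. Some $F_\gamma(\mu^*)$ therefore equals $\alpha$, and so $\mathrm{pr}\{l^*(\mu^*)\ge1\}>0$.

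Write $y=(x_2,\dots,x_K)$. For $l\ge1$,
$$
S_l(\mu)=l/K-\chi_{\mu,l}(y)-x_1\psi_\mu(y),
$$
where
$$
\psi_\mu(y)=\sum_\gamma\mu_\gamma\binom Km^{-1}e_{m-1}(y),\qquad \chi_{\mu,l}=\mu\cdot(B_l-B_1).
$$
For $\mu\ne0$ we have $\psi_\mu>0$, and $l^*(\mu)\ge1$ exactly when
$$
x_1\le\beta_\mu(y):=\max_{l\ge1}\{l/K-\chi_{\mu,l}(y)\}/\psi_\mu(y). \tag{12}
$$
The continuous function $\beta_{\mu^*}(y)-x_1$ takes both negative and non-negative values on $\Omega$, so it vanishes somewhere in $\Omega$. There are thus a compact interval $J$ and a non-empty open set of $y$ on which $J\times\{y\}\subset\Omega$ and $\beta_{\mu^*}(y)$ is interior to $J$.

The polynomials $l/K-\chi_{\mu^*,l}$ have distinct constant terms, so their ties form a nowhere dense set. The open set therefore contains a closed ball $O$ on which a single index $l$ is the strict maximiser in (12). By compactness, for all $\mu$ near $\mu^*$, the same $l$ is the strict maximiser on $O$, $\beta_\mu(O)\subset J$, and $\psi_\mu$ is uniformly positive on $O$.

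Let $\mu,\mu'$ be near $\mu^*$, let $y\in O$, and let $x_1$ lie strictly between $\beta_\mu(y)$ and $\beta_{\mu'}(y)$. One of $l^*(\mu),l^*(\mu')$ is then $0$ and the other is $l$. The non-negative integrand in (4) equals $\psi_\mu(y)|\beta_\mu(y)-x_1|$ there. Integration gives
$$
\Delta(\mu,\mu')\ge c_1\int_O\{\beta_\mu(y)-\beta_{\mu'}(y)\}^2\,dy \tag{13}
$$
for some $c_1>0$.

*Step 2: every change of multiplier moves this boundary.* Extend $\psi_\mu$ and $\chi_{\mu,l}$ linearly to $\mu\in\mathbb R^K$. On $O$, the derivative of $\beta_\mu$ at $\mu^*$ in direction $d$ is
$$
-\psi_{\mu^*}^{-2}\bigl\{(l/K)\psi_d-\psi_d\chi_{\mu^*,l}+\chi_{d,l}\psi_{\mu^*}\bigr\}.
$$
Suppose that $d\ne0$, and let $m$ be the least integer with $d_{K-m}\ne0$. Every monomial of $\psi_d$ has degree at least $m-1$. Those of $\chi_{d,l}$ have degree at least $m$, and those of $\chi_{\mu^*,l}$ have degree at least $1$. The part of degree $m-1$ of the polynomial in braces is therefore
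$$
(l/K)\,d_{K-m}\binom Km^{-1}e_{m-1}(y),
$$
which is non-zero. Hence the polynomial does not vanish identically on $O$.

The continuously differentiable map $\mu\mapsto\beta_\mu\in L^2(O)$ thus has an injective derivative at $\mu^*$. Its domain is finite-dimensional, so $\|\beta_\mu-\beta_{\mu'}\|_{L^2(O)}\ge c_2\|\mu-\mu'\|$ near $\mu^*$, for some $c_2>0$. With (13), this proves the bound on $\Delta$.

Finally, optimality of $\mu^*$ gives
$$
h(\mu)-h(\mu^*)\ge\Delta(\mu,\mu^*)\ge c\|\mu-\mu^*\|^2\qquad(\mu\in\mathcal U). \tag{14}
$$
By convexity, $\mu^*$ is the only minimiser. ∎

## S6 Proof of Lemma 6

Let $\mu'$ be obtained from $\mu$ by adding $\delta>0$ to coordinate $n\ne\gamma$. Constants below depend only on $K$, $g$ and the bounded set containing $\mu,\mu'$. For $l<k$, let
$$
\mathcal E_{l,k}=\{l^*(\mu')=l,\ l^*(\mu)=k\}.
$$
By Lemma 1(b),
$$
0\le F_\gamma(\mu)-F_\gamma(\mu')=\sum_{l<k}\mathbb E\{(B_{\gamma,k}-B_{\gamma,l})I(\mathcal E_{l,k})\}.
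$$

The pair $(l,k)=(K-1,K)$ contributes nothing. To see this, note that $b_{j,K}=0$ unless $j=K-1$. If $\gamma\ne K-1$, the integrand vanishes. If $\gamma=K-1$, then $n\ne K-1$, so $S_K-S_{K-1}$ is the same at $\mu$ and $\mu'$ and the event is empty.

Fix $l\le K-2$ and $k>l$. Put $y=(x_{l+2},\dots,x_K)$ and $W(y)=\prod_{j\ge l+2}(1+x_j)^2$. As $x_{l+1}\le x_{l+2}$, every component of $B_k-B_l$ is at most $\prod_{j>l}(1+x_j)\le W$. Write
$$
P(x)=\mu'\cdot(B_k-B_l)=x_{l+1}\psi(y)+\chi(y),\qquad x_{l+1}\psi(y)=\mu'\cdot b_{l+1}.
$$
On $\mathcal E_{l,k}$ we have $S_k(\mu)\ge S_l(\mu)$, $S_k(\mu')<S_l(\mu')$ and $S_{l+1}(\mu')<S_l(\mu')$. Hence
$$
0<P(x)-\frac{k-l}K\le\delta W,\qquad x_{l+1}\psi>\frac1K,\qquad x_{l+1}\le\min_{j\ge l+2}x_j . \tag{15}
$$
The law of the order statistics is at most $K!$ times the law of $K$ independent copies of $X$. It therefore suffices to show that $\mathbb E\{WI(\mathcal E)\}\le C\delta$, where the $x_j$ are now independent copies of $X$ and $\mathcal E$ is the event (15).

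Given $y$ with $\psi(y)>0$, let $x^\circ=\{(k-l)/K-\chi\}/\psi$. On $\mathcal E$,
$$
0<x_{l+1}-x^\circ\le\delta W/\psi\le K\delta Wx_{l+1}.
$$

*Case (i).* If $K\delta W\le1/2$, the last display confines $\log x_{l+1}$ to an interval of length $2K\delta W$. Otherwise $1\le2K\delta W$. In both cases $\mathrm{pr}(\mathcal E\mid y)\le2K\max(1,M)\delta W$. The claim follows because $\mathbb EW^2=\{\mathbb E(1+X)^4\}^{K-l-1}<\infty$.

*Case (ii).* All variables lie in $[0,\bar x]$. On this range, $W$ and the sum of the non-negative partial derivatives of $P$ are bounded by a constant $C_1$. It suffices to show that $\mathrm{pr}(\mathcal E)\le C\delta$.

On $\mathcal E$ we have $\psi\ge1/(K\bar x)$ and $x_{l+1}\ge a:=1/(KC_1)$. In particular, given $y$, the variable $x_{l+1}$ lies in an interval of length $C\delta$.

Put $\zeta=\bar x-x_{l+1}$, and define the non-random number $\Gamma=P(\bar x\mathbf 1)-(k-l)/K$. On $\mathcal E$, all arguments of $P$ lie in $[\bar x-\zeta,\bar x]$. Therefore
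$$
\frac{\zeta}{K\bar x}\le P(\bar x\mathbf 1)-P(x)\le C_1\zeta,\qquad
\Gamma-C_1\delta\le P(\bar x\mathbf 1)-P(x)\le\Gamma .
$$
It follows that both $x_{l+1}$ and $x_{l+2}$ lie in
$$
J=[\max(a,\bar x-K\bar x\Gamma),\bar x].
$$
If $\Gamma\le0$, the event is null. Otherwise Assumption 2(ii) gives $\mathrm{pr}(X\in J)\le C\Gamma^{1/2}$.

If $\Gamma\le2C_1\delta$, then $\mathrm{pr}(\mathcal E)\le\mathrm{pr}(X\in J)^2\le C\delta$. If $\Gamma>2C_1\delta$, then $\zeta\ge\Gamma/(2C_1)$ on $\mathcal E$, so the density of $x_{l+1}$ there is at most $C\Gamma^{-1/2}$. Integrating first over $x_{l+1}$ gives
$$
\mathrm{pr}(\mathcal E)\le C\delta\,\Gamma^{-1/2}\,\mathrm{pr}(x_{l+2}\in J)\le C\delta .\qquad∎
$$

## S7 Proof of Theorem 2

We combine Lemmas 5 and 6 with an error-bound argument in the style of Luo and Tseng (1993). Constants depend only on $(K,\alpha,g)$. By Theorem 1, $h(\mu^*)=\Pi^*$.

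Shrink $\mathcal U$ to a box. Since $h$ is continuous and coercive with a unique minimiser, there is $\varepsilon_0>0$ with $\{h\le\Pi^*+\varepsilon_0\}\subset\mathcal U$. In Lemma S1(a), choose first $s$, and then $t_0$ and $\eta_0>0$, so that $r_t\le\varepsilon_0$ whenever $t\ge t_0$ and $\eta\le\eta_0$.

The left side of (5) is always bounded by a constant, so we may assume that $\eta\le\eta_0$ and $t>t_0$. Both ends of sweep $t$ then lie in the box $\mathcal U$, and hence so do all its intermediate points.

Put $d_t=\|\mu^{(t)}-\mu^{(t-1)}\|$. By (8), (6) and Lemma 5,
$$
r_{t-1}-r_t\ge cd_t^2-\sqrt K\eta d_t\ge cd_t^2/2-C\eta^2 .
$$
The points $\mu^{(t)}$ and $z^\gamma$ agree in coordinate $\gamma$, so Lemma 6 gives
$$
|F_\gamma(\mu^{(t)})-F_\gamma(z^\gamma)|\le Cd_t .
$$
Convexity, (6) with $y=\mu_\gamma^*$, and (14) now yield
$$
r_t\le\sum_\gamma\{\alpha-F_\gamma(\mu^{(t)})\}(\mu_\gamma^{(t)}-\mu_\gamma^*)\le C(d_t+\eta)\|\mu^{(t)}-\mu^*\|\le C(d_t+\eta)r_t^{1/2}.
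$$
Consequently $r_t\le C(d_t^2+\eta^2)\le C(r_{t-1}-r_t)+C\eta^2$. Rearranging gives $r_t\le\rho^2r_{t-1}+C\eta^2$ for some $\rho\in(0,1)$, and so
$$
r_t\le C(\rho^{2t}+\eta^2).
$$
By (14), both $\|\mu^{(t)}-\mu^*\|$ and $d_t$ are at most $C(\rho^t+\eta)$.

The definition of $\eta$-accuracy gives
$$
|\min\{\mu_\gamma^{(t)},\alpha-F_\gamma(z^\gamma)\}|\le\eta,\qquad
\mu_\gamma^{(t)}|\alpha-F_\gamma(z^\gamma)|\le2\eta/\alpha .
$$
Replacing $z^\gamma$ by $\mu^{(t)}$ changes each left side by at most $Cd_t$. The first inequality then bounds the residual in (5). The second bounds the power error, because (3) gives
$$
\Pi_K(D^{\mu^{(t)}})-\Pi^*=r_t-\sum_\gamma\mu_\gamma^{(t)}\{\alpha-F_\gamma(\mu^{(t)})\}.\qquad∎
$$

## S8 Proof of Theorem 3

*Step 1: uniform approximation.* We use the following form of the Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 3). For a countable class of events with VC dimension at most $d\ge1$, with probability at least $1-\kappa$, all empirical frequencies from $N$ independent draws lie within $C[\{d+\log(1/\kappa)\}/N]^{1/2}$ of their probabilities. The constant $C$ is universal.

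For one simulated data set, whether $D^\mu$ makes a false rejection is determined by the signs of the $K(K+1)/2$ affine functions $\mu\mapsto S_l(\mu)-S_{l'}(\mu)$. Any $n$ affine functions on $\mathbb R^K$ have at most $\sum_{i\le K}2^i\binom ni\le(2n+1)^K$ sign patterns. This follows from the recursion $f(n,K)\le f(n-1,K)+2f(n-1,K-1)$ for their maximal number.

If $d$ data sets are shattered, then $2^d\le\{dK(K+1)+1\}^K$, whence $d=O(K\log K)$. We may restrict attention to rational $\mu$, since the largest maximiser $l^*(\mu)$ is continuous as $\mu$ is approached from below. A union bound over $\gamma$ shows that, for a universal $C_0$, with probability at least $1-\kappa$,
$$
\max_\gamma\sup_{\mu\ge0}|\hat F_\gamma(\mu)-F_\gamma(\mu)|\le\eta_N. \tag{16}
$$

Work on this event. Assumption 1 holds in both parts of the theorem, since $M<\infty$ forces $g$ to be strictly decreasing. Thus $F$ is continuous. The non-increasing function $\hat F_\gamma$ is at most $c$ to the right of $\hat\tau(c)$ and exceeds $c$ to its left. Suppressing the other coordinates, we obtain
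$$
F_\gamma\{\hat\tau(c)\}\le c+\eta_N,\qquad F_\gamma\{\hat\tau(c)\}\ge c-\eta_N\ \text{ if }\hat\tau(c)>0. \tag{17}
$$

*Step 2: part (a).* By (17), every update is $\eta_N$-accurate, so Theorem 2 applies.

*Step 3: part (b).* Put $\alpha_0=\alpha-2\eta\ge0.9\alpha$. Let $y$ be the new value of a coordinate. By (17) and monotonicity, $F_\gamma(y)\le\alpha$, and $F_\gamma(y)\ge\alpha-4\eta$ unless $y=0$.

If the coordinate increased, then $y=\hat\tau(\alpha-\eta)>0$ and $F_\gamma(y)\ge\alpha_0$. If it decreased, then $y=\hat\tau(\alpha-3\eta)$ and $F_\gamma(y)\le\alpha_0$. The updates are therefore $2\eta$-accurate and do not overshoot, for the problem at level $\alpha_0$. The functions $F$ and $p$ do not depend on the level.

By Lemma 4, every $\bar D^{(t)}$ has FWER at most $\alpha_0+2\eta=\alpha$. The optimal value of $p$ at level $\alpha_0$ is at least $(\alpha_0/\alpha)p^*\ge\Pi^*-\varepsilon/2-\varepsilon/10$. Lemma S1(b) and (2) show that the power, averaged over $t$, is at least
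$$
\Pi^*-\frac\varepsilon2-\frac\varepsilon{10}-\frac{7K\Lambda}T-\frac{4\eta}{\alpha_0}
\ge\Pi^*-\varepsilon\Bigl(\frac12+\frac1{10}+\frac16+\frac29\Bigr)>\Pi^*-\varepsilon .\qquad∎
$$

*Cost of a sweep.* Consider a data set in batch $\gamma$ with all $g(u_j)>0$; the others never produce a rejection. Let $\nu\le\gamma+1$ be the rank of its first true null. A false rejection occurs exactly when $\max_{l\ge\nu}S_l\ge\max_{l<\nu}S_l$, that is, when
$$
\mu_\gamma\le\max_{l\ge\nu}\min_{l'<\nu}\frac{S_l(0;\mu_{-\gamma})-S_{l'}(0;\mu_{-\gamma})}{B_{\gamma,l}-B_{\gamma,l'}} .
$$
The denominators are at least $b_{\gamma,\nu}>0$. The recurrence for elementary symmetric polynomials gives all the coefficients, and hence this threshold, in $O(K^2)$ operations. For $0\le c<1$, $\hat\tau(c)$ is the positive part of the $(\lfloor cN\rfloor+1)$th largest threshold, with threshold $-\infty$ assigned to the excluded data sets. Selection takes $O(N)$ operations, so a sweep costs $O(K^3N)$.
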